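\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\bf On the frequentist coverage of Bayesian credible sets for a lower bounded parameter: a short proof by tail areas}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Marchand and Strawderman (2013) obtained the lower bound $\frac{1-\alpha}{1+\alpha}$ for the frequentist coverage of a class of credible intervals specified by a spending function. We give a short, self-contained proof which never computes the endpoints of the interval. Their conditions force a single uniformly distributed posterior tail area to lie within $\frac{\alpha}{1+\alpha}$ of $0$ or $1$ whenever the interval misses the parameter. We also show that the bound is attained, already for a normal mean, so that the strict inequality in the original statement must be replaced by a weak one. Conditions which restore strictness are provided.}

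\section{Introduction}

In an invariant problem, posterior tail areas under the right Haar prior have an exact frequentist meaning. When the prior is truncated to reflect a constraint $\tau(\theta)\geq 0$, credibility and coverage no longer agree, but suitable $1-\alpha$ credible intervals still have coverage at least $\frac{1-\alpha}{1+\alpha}$. For highest posterior density (HPD) intervals, this was shown by Roe and Woodroofe (2000) and Zhang and Woodroofe (2003) in normal models, and by Marchand and Strawderman (MS 2006) for symmetric unimodal pivots. Theorem 1 of Marchand and Strawderman (MS 2013) removes all shape conditions and treats a whole class of intervals. The bound $1-\frac{3\alpha}{2}$ of Marchand et al.\ (2008) and Ghashim, Marchand and Strawderman (2016) is better for $\alpha<1/3$, but it requires logconcavity and does not contain that theorem.

The only proof of the general theorem known to us is the original one. It imports a matching lemma from MS (2006), which is derived through an invariant loss from a result on invariant decision rules (Berger, 1985, p.~410). It then inverts the truncated posterior distribution to obtain formulas for both endpoints. Finally, it compares these with the endpoints of an auxiliary confidence interval, whose coverage is found from a second auxiliary interval.

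We work instead with tail areas of the \emph{untruncated} posterior. On that scale, the two bounds imposed on the spending function say just this: neither tail outside the interval has mass greater than $\frac{\alpha}{1+\alpha}$. The tail area at the true parameter is uniform, and the theorem follows. The inversion, the endpoint formulas, the auxiliary intervals and the decision theory are not needed. The linear form of the pivot plays no part in the coverage argument either.

Two ideas used here are not new. The matching property of the right Haar prior is classical (Fraser, 1961; see Dawid, 2020), and we prove it by the usual change of variables. Bounding coverage by the probability of a fixed pivotal event goes back to the papers of Roe, Woodroofe and Zhang, and our event agrees almost surely with that of MS (2013). Our contribution is the direct route to it, together with an examination of strictness. The strict inequality printed in MS (2013) is not proved here in general, because it is false.

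Section 2 sets out the model and Section 3 gives the tail areas at the endpoints. The theorem is proved in Section 4, using only Lemma \ref{match} and display (\ref{tails}). Section 5 contains the counterexamples to strictness and an application with no linear pivot assumed.

\section{Definitions and preliminary results}

\subsection{Model, pivot and prior}

We use the framework of MS (2013), with its identification of the sample space, the parameter space and the group written out.

\begin{assumption}\label{A}
The sample space and the unrestricted parameter space are copies of a locally compact, second countable group $\mathcal G$, which acts on both by left multiplication. Given $\theta$, the observable $X$ has density $f(\theta^{-1}x)$ with respect to a left Haar measure $\lambda$. For a real parametric function $\tau$, there is a pivot
\[
T(x,\theta)=\frac{a_1(x)-\tau(\theta)}{a_2(x)},\qquad a_2(\cdot)>0,
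\]
such that $T(gx,g\theta)=T(x,\theta)$ for all $g,x,\theta$, and $-T(X,\theta)$ has a continuous cdf $G$.
\end{assumption}

Using Lebesgue densities instead changes the likelihood by a factor free of $\theta$, and so changes no posterior. Let $\pi_H$ be a right Haar measure and $\pi_0$ its restriction to $\{\theta:\tau(\theta)\geq0\}$. Put
\[
S_x(y)=1-G\Big(\frac{y-a_1(x)}{a_2(x)}\Big).
\]
This is a continuous nonincreasing function of $y$. By the probability integral transform,
\begin{equation}\label{V}
V=S_X(\tau(\theta))=1-G(-T(X,\theta))\ \text{ is uniform on $(0,1)$ under $P_\theta$.}
\end{equation}
The only other outside fact needed for the theorem is that any two left Haar measures on a locally compact group are proportional (Halmos, 1950).

\begin{lemma}\label{match}
Under Assumption \ref{A}, $P_{\pi_H}(\tau(\theta)\geq y\,|\,x)=S_x(y)$ for all $x$ and $y$.
\end{lemma}
\noindent{\bf Proof.}
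Fix $x$ and change variables from $\theta$ to $z=\theta^{-1}x$. The prior mass of $\{z\in gB\}$ is $\pi_H(xB^{-1}g^{-1})=\pi_H(xB^{-1})$, which is free of $g$. Thus the prior for $z$ is a left Haar measure, hence a multiple of $\lambda$. The likelihood is $f(z)$, so the posterior law of $z$ is $f\,d\lambda$, which is also the sampling law of $\theta^{-1}X$. Since $T(x,\theta)=T(z,e)$, with $e$ the identity, $-T(x,\theta)$ has posterior cdf $G$. This is the assertion. \qed

\subsection{The spending function}

Fix $\alpha\in(0,1)$, and let $t(x)=a_1(x)/a_2(x)$ and $q(x)=S_x(0)=1-G(-t(x))$. The posterior under $\pi_0$ exists when $q(x)>0$. Other values of $x$ can be ignored, since $q(X)\geq V>0$ almost surely when $\tau(\theta)\geq0$.

\begin{definition}\label{spend}
A credible interval with measurable endpoints $0\leq l(x)\leq u(x)\leq\infty$ has \emph{spending function} $\alpha(\cdot)$, with values in $[0,\alpha]$, if
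\[
P_{\pi_0}(\tau(\theta)\geq u(x)\,|\,x)=\alpha(x),\qquad
P_{\pi_0}(\tau(\theta)\leq l(x)\,|\,x)=\alpha-\alpha(x).
\]
As in MS (2013), $l(x)=0$ when $\alpha(x)=\alpha$.
\end{definition}

\subsection{Checklist}

\begin{itemize}
\item $C(\theta)=P_\theta(l(X)\leq\tau(\theta)\leq u(X))$ is the frequentist coverage.
\item $\beta=\frac{\alpha}{1+\alpha}$, so that $\alpha(1-\beta)=\beta$ and $1-2\beta=\frac{1-\alpha}{1+\alpha}$.
\item $y_0=-\min\{y:G(y)\geq\beta\}$, so that $t(x)\leq y_0$ if and only if $q(x)\leq1-\beta$.
\end{itemize}

\section{Bayesian credible intervals: tail areas}

The posterior under $\pi_0$ is the posterior under $\pi_H$ conditioned on $\tau(\theta)\geq0$. By Lemma \ref{match}, its survival function on $[0,\infty)$ is $S_x/q(x)$. Writing $q=q(x)$, Definition \ref{spend} therefore reads
\begin{equation}\label{tails}
S_x(u(x))=q\,\alpha(x),\qquad S_x(l(x))=q\,\alpha(x)+(1-\alpha)\,q .
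\end{equation}

\section{Frequentist coverage properties}

\begin{theorem}\label{main}
Under Assumption \ref{A}, suppose that $\alpha(x)=\alpha$ whenever $t(x)\leq y_0$.
\begin{enumerate}
\item[(a)] If $\tau(\theta)=0$, then $C(\theta)\geq\frac1{1+\alpha}$. Equality holds if and only if $\alpha(X)<\alpha$ almost surely on $\{t(X)>y_0\}$, and in particular under the condition in (b).
\item[(b)] Suppose also that, whenever $t(x)>y_0$,
\begin{equation}\label{bounds}
\frac{(1-\alpha)\,G(-t(x))+\frac{\alpha^2}{1+\alpha}}{1-G(-t(x))}
\ \leq\ \alpha(x)\ \leq\
\frac{\frac{\alpha}{1+\alpha}}{1-G(-t(x))}.
\end{equation}
Then $C(\theta)\geq\frac{1-\alpha}{1+\alpha}$ for all $\theta$ with $\tau(\theta)\geq0$. In fact, the interval misses on each side with probability at most $\frac{\alpha}{1+\alpha}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
{\bf (a)} The interval contains $0$ exactly when $\alpha(X)=\alpha$. This event contains $\{t(X)\leq y_0\}=\{q(X)\leq1-\beta\}$, which has probability $1-\beta=\frac1{1+\alpha}$ because here $q(X)=V$. Under (\ref{bounds}) the two events coincide, since $q>1-\beta$ gives $\alpha(x)\leq\beta/q<\alpha$.

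\smallskip\noindent
{\bf (b)} If $t(x)\leq y_0$, then $l(x)=0$ and $S_x(u(x))=\alpha q\leq\beta$. If $t(x)>y_0$, then (\ref{bounds}) multiplied by $q$ is
\begin{equation}\label{scaled}
1-\beta-(1-\alpha)\,q\ \leq\ q\,\alpha(x)\ \leq\ \beta ,
\end{equation}
which by (\ref{tails}) says that $S_x(l(x))\geq1-\beta$ and $S_x(u(x))\leq\beta$. Since $S_x$ is nonincreasing and $\tau(\theta)\geq0$, it follows that
\[
\tau(\theta)>u(X)\ \Rightarrow\ V\leq\beta,
\qquad
\tau(\theta)<l(X)\ \Rightarrow\ V\geq1-\beta .
\]
By (\ref{V}), each kind of miss has probability at most $\beta$. \qed

\begin{remark}
Theorem \ref{main} departs from the wording of Theorem 1 in MS (2013) in three places, each of them necessary.
\begin{enumerate}
\item[(i)] There, (\ref{bounds}) is stated for all $x$. By (\ref{scaled}), its two bounds are incompatible when $q(x)<1-\beta$. The intended range is $t(x)\geq y_0$, as the text before their theorem and the proof of their Corollary 1 show.
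\item[(ii)] There, equality in (a) is stated with no condition on $\{t(x)>y_0\}$. But $\alpha(\cdot)\equiv\alpha$ gives $C(\theta)=1$ when $\tau(\theta)=0$. Part (a) supplies the exact condition.
\item[(iii)] There, the inequality in (b) is strict. Example (A) of Section 5 attains equality. An interval that strictly contains another need not cover a given point more often.
\end{enumerate}
\end{remark}

Strictness returns when the spending function keeps away from the lower bound in (\ref{bounds}), which we denote by $\alpha_1(x)$.

\begin{corollary}\label{strict}
In the setting of Theorem \ref{main}(b), fix $\theta$ with $\tau(\theta)\geq0$ and suppose that
\begin{enumerate}
\item[(i)] for each $\delta>0$, $\alpha(x)-\alpha_1(x)$ is bounded away from $0$ on $\{t(x)\geq y_0+\delta\}$;
\item[(ii)] for some $M<\infty$, the event $E_\epsilon=\{a_2(X)\leq M,\ 1-\beta<V<1-\beta+\epsilon\}$ has positive probability for every $\epsilon>0$.
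\end{enumerate}
Then $C(\theta)>\frac{1-\alpha}{1+\alpha}$.
\end{corollary}

\noindent{\bf Proof.}
By part (a) we may take $\tau(\theta)>0$. On $E_\epsilon$ we have $T(X,\theta)>y_0$, and hence $t(X)>y_0+\tau(\theta)/M$. By (\ref{tails}) and (i), if $\epsilon$ is small enough, then for all such $x$,
\[
S_x(l(x))=1-\beta+q\,(\alpha(x)-\alpha_1(x))\geq1-\beta+\epsilon .
\]
So $S_X(u(X))<V<S_X(l(X))$ on $E_\epsilon$. The interval therefore covers $\tau(\theta)$ on $E_\epsilon$, as well as on the disjoint event $\{\beta<V<1-\beta\}$ of probability $1-2\beta$. \qed

\medskip
Condition (ii) holds when $a_2$ is constant, as in location and scale problems. It also holds when $(T(X,\theta),a_2(X))$ has a positive density on $\mathbb R\times(0,\infty)$, as in normal linear models.

\begin{corollary}\label{eqt}
The $G$-equal-tails interval of MS (2013), defined by the spending function
\[
\alpha_{eqt}(x)=\min\Big\{\alpha,\ \frac\alpha2+\frac{1-q(x)}{2q(x)}\Big\},
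\]
has $C(\theta)\geq\frac{1-\alpha}{1+\alpha}$ whenever $\tau(\theta)\geq0$. The inequality is strict under condition (ii) of Corollary \ref{strict}.
\end{corollary}

\noindent{\bf Proof.}
The minimum equals $\alpha$ exactly when $q\leq1-\beta$. Otherwise $q\,\alpha_{eqt}(x)=\frac12(1-(1-\alpha)q)$ is the midpoint of the two bounds in (\ref{scaled}). The upper bound exceeds the lower by $(1-\alpha)(q-1+\beta)>0$, which gives (\ref{bounds}). It also gives condition (i), since $q\geq1-G(-y_0-\delta)>1-\beta$ when $t(x)\geq y_0+\delta$. \qed

\begin{remark}\label{general}
Write the hypotheses of Theorem \ref{main} in terms of $q$: $\alpha(x)=\alpha$ when $q\leq1-\beta$, and (\ref{scaled}) otherwise. The proof then applies to the truncation of any prior whose posterior survival function $S_x$ for $\tau(\theta)$ is continuous and makes $S_X(\tau(\theta))$ uniform. In other words, the untruncated posterior need only be a continuous confidence distribution (see Xie and Singh, 2013).
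\end{remark}

\section{Examples}

Throughout, $\Phi$ is the standard normal cdf.

\begin{enumerate}
\item[(A)] ({\bf equality for a normal mean}) Let $X\sim N(\theta,1)$ and $\tau(\theta)=\theta\geq0$. Then $t(x)=x$, $S_x(y)=\Phi(x-y)$ and $y_0=\Phi^{-1}(1-\beta)>0$. Take $\alpha(x)=\alpha$ for $x\leq y_0$ and $\alpha(x)=\alpha_1(x)$ for $x>y_0$, one of the choices suggested in MS (2013). Consider $\theta=2y_0$, the point at which Marchand et al.\ (2008) located the minimum coverage of the HPD interval.

For $x>y_0$ we have $S_x(l(x))=1-\beta$, that is, $l(x)=x-y_0$. So the interval misses $2y_0$ when $x>3y_0$. Next, by strict logconcavity of $\Phi$, the ratio $\Phi(x-2y_0)/\Phi(x)$ is strictly increasing, and it equals $\beta/(1-\beta)=\alpha$ at $x=y_0$. Hence, for $x<y_0$,
\[
S_x(2y_0)=\Phi(x-2y_0)<\alpha\,\Phi(x)=S_x(u(x)),
\]
and the interval misses again. The events $\{X>3y_0\}$ and $\{X<y_0\}$ each have probability $\beta$. Together with Theorem \ref{main}, this gives
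\[
C(2y_0)=\frac{1-\alpha}{1+\alpha}\qquad\text{for every }\alpha\in(0,1).
\]

\item[(B)] ({\bf equality for the $G$-equal-tails interval}) The extra condition for strictness in Corollary \ref{eqt} cannot simply be dropped. We construct a location-scale family with $\tau(\theta)=\theta_1$, $T(X,\theta)=(X_1-\theta_1)/X_2$ and $G=\Phi$ by specifying the law of $X$ at $\theta=(1,1)$. The map
\[
x\mapsto(v,q)=\Big(\Phi\Big(\frac{x_1-1}{x_2}\Big),\ \Phi\Big(\frac{x_1}{x_2}\Big)\Big)
\]
is a diffeomorphism of $\mathbb R\times(0,\infty)$ onto $\{0<v<q<1\}$. Any density on this triangle with uniform first marginal thus defines such a family, and is the density of $(V,q(X))$ at $\theta=(1,1)$.

For $\alpha_{eqt}$, the tail areas $r(q)=S_x(u(x))$ and $s(q)=S_x(l(x))$ are continuous functions of $q$, with $r(1-\beta)=\beta$, and $s(q)<q$ for $q>1-\beta$. For $v\notin[\beta,1-\beta]$, let
\[
J_v=\{q\in(v,1):v\notin[r(q),s(q)]\}.
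\]
This open set is nonempty: it contains $1-\beta$ if $v<\beta$, and all $q$ slightly above $v$ if $v>1-\beta$. For the remaining $v$, let $J_v=(v,1)$. Take $V$ uniform and, given $V=v$, take $q(X)$ uniform on $J_v$. The interval then misses almost surely when $V\notin[\beta,1-\beta]$, so its coverage at $\theta=(1,1)$ is exactly $\frac{1-\alpha}{1+\alpha}$.

\item[(C)] ({\bf a standardized mean}) Take a sample of size $n\geq2$ from $N(\mu,\sigma^2)$, with sample mean $\bar X$ and sample standard deviation $D$. Let $\tau(\theta)=\mu/\sigma\geq0$ and $\pi_H(\mu,\sigma)=1/\sigma$. By the proof of Lemma \ref{match}, the pair $Z=\sqrt n(\bar X-\mu)/\sigma$, $R=D/\sigma$ has the same law under the posterior as under sampling. Therefore
\[
P_{\pi_H}(\mu/\sigma\geq y\,|\,\bar x,d)
=P\Big(\frac{Z+\sqrt n\,y}{R}\leq\frac{\sqrt n\,\bar x}{d}\Big).
\]
At the true value $y=\mu/\sigma$, this is the cdf of $\sqrt n\bar X/D$ evaluated at that statistic, and so it is uniform. This matching property is known (e.g., Berger and Sun, 2008). By Remark \ref{general}, the conclusions of Theorem \ref{main} hold for $\mu/\sigma$, with no linear pivot required.
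\end{enumerate}

\section{Concluding remarks}

The bound $\frac{1-\alpha}{1+\alpha}$ is the probability that a uniform variable avoids two tails of size $\frac{\alpha}{1+\alpha}$, and the conditions of MS (2013) confine every miss to those tails. Example (A) shows that the constant is best possible for their class, even for a normal mean with known variance. Any better bound valid for that model must restrict the spending function further.

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Berger, J.O. (1985). {\it Statistical Decision Theory and Bayesian Analysis}, 2nd edition. Springer, New York.

Berger, J.O. and Sun, D. (2008). Objective priors for the bivariate normal model. {\it Annals of Statistics}, {\bf 36}, 963--982.

Dawid, A.P. (2020). Fiducial inference then and now. arXiv:2012.10689.

Fraser, D.A.S. (1961). The fiducial method and invariance. {\it Biometrika}, {\bf 48}, 261--280.

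Ghashim, E., Marchand, \'E. and Strawderman, W.E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. {\it Statistical Methodology}, {\bf 31}, 43--57.

Halmos, P.R. (1950). {\it Measure Theory}. Van Nostrand, New York.

Marchand, \'E. and Strawderman, W.E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. {\it IMS Lecture Notes--Monograph Series}, {\bf 50}, 112--126.

Marchand, \'E. and Strawderman, W.E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. {\it Electronic Journal of Statistics}, {\bf 7}, 1419--1431. Statements and numbering cited here are those of the 2012 preprint, arXiv:1208.0028.

Marchand, \'E., Strawderman, W.E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. {\it Electronic Journal of Statistics}, {\bf 2}, 1028--1042.

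Roe, B. and Woodroofe, M. (2000). Setting confidence belts. {\it Physical Review D}, {\bf 63}, 013009.

Xie, M. and Singh, K. (2013). Confidence distribution, the frequentist distribution estimator of a parameter: a review. {\it International Statistical Review}, {\bf 81}, 3--39.

Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. {\it Journal of Statistical Planning and Inference}, {\bf 115}, 479--490.

\end{document}
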